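\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathrm{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\begin{center}
\Large\bf How Much Does the Linear Program Lose? Sensitivity Analysis with Monotone Dose Scores in Matched Observational Studies
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
To test Fisher's sharp null in matched studies with treatment doses, Zhang and Heng bound the worst-case expectation of a sum statistic under Rosenbaum's sensitivity model by a linear program. We determine how conservative this bound can be for statistics with nondecreasing dose scores. We measure the loss by the factor by which the sensitivity parameter $\gamma=\log\Gamma$ must grow before the true worst-case expectation reaches the bound. Over matched sets of any size with at most $K\ge3$ distinct outcome scores, at most $L\ge2$ distinct doses, and dose range at most $D$, the worst loss is $1+\Theta(\min\{K,L,\gamma D\})$, with universal constants. If $\gamma D$ is unrestricted, it is exactly $K-1$ when $L\ge K$ and exactly $2$ when $L=2$. Thus the program is nearly exact for small biases, whereas for large biases it can certify only the square root of the true tolerance to bias, on the scale of $\gamma D$. If the confounder may act nonlinearly in the dose, the worst loss falls to exactly $2$. We also show that a bound computable in $O(n^2)$ operations approximates the program, which has $n!$ variables for $n$ subjects, within a factor of $2$ in $\gamma$.
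\end{abstract}

\section{Introduction: Background and Main Contributions}

A sensitivity analysis for a matched observational study asks how strong an unmeasured confounder would have to be to explain an observed association. In large samples, the answer is governed by the largest null expectation of the test statistic that a confounder of a given strength can produce. For a binary treatment, this expectation is found by searching a short list of binary confounders \citep{RK90,GKR00,R18}. With treatment doses, the worst case is known for matched pairs \citep{R89} and for binary outcomes \citep{ZSH24}. In general the problem is nonconvex, and the worst confounder need not be binary \citep{ZSH24}.

\citet{ZH24} avoid this difficulty by keeping only the bounds that the model places on ratios of assignment probabilities. The result is a linear program whose value is a valid upper bound. In their simulations, with at most four subjects per set, the resulting test rejects at close to its nominal level. They also note that it may be more conservative than existing methods for binary treatments. This leaves an investigator with a question: when the linear program says that a finding is sensitive to bias, how much of that verdict is due to the relaxation? Recent work compares the robustness of test statistics in pairs with doses \citep{HCK24} and changes the model by treating the confounder as random \citep{LFX26}. To our knowledge, the accuracy of the linear program has not been quantified.

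We answer the question for Fisher's sharp null and sum statistics with nondecreasing dose scores. These include the permutational $t$, Wilcoxon, and double-rank statistics. We call the factor by which the true sensitivity parameter must be multiplied to reach the bound the \emph{loss factor}. There are three main contributions.
\begin{itemize}
\item In Section~\ref{sec:main}, we bound the loss factor in terms of the number of outcome scores, the number of doses, and the dose range, and we show that the bound is tight up to universal constants (\textbf{Contribution 1}). The size of the matched set does not otherwise enter. Table~\ref{tab} lists the cases in which we find the exact constant.
\item In Section~\ref{sec:source}, we locate the loss. The program discards both the independence of doses and the log-linear form of the model. Discarding independence alone costs a factor of at most $2$, and $2$ is sharp. The same argument shows that a quadratic-time bound is within a factor of $2$ of the program (\textbf{Contribution 2}).
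\item In Section~\ref{sec:fixed}, we study a fixed matched set with strictly increasing dose scores. If no outcome score equals the set's mean score, the program is exact for all sufficiently small biases. If the doses are distinct, the loss factor has an explicit limit as the bias grows (\textbf{Contribution 3}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Supremum of the loss factor over matched sets with nondecreasing dose scores, at most $K$ outcome scores, and at most $L$ doses.}\label{tab}
\smallskip
\begin{tabular}{llc}
\toprule
Setting & Restriction on $\gamma D$ & Worst loss factor\\
\midrule
$K=2$ (e.g., pairs or binary outcomes) & none & $1$\\
$K\ge3$, $L=2$ (binary treatment) & none & $2$\\
$L\ge K\ge3$ & none & $K-1$\\
$K\ge3$, $L\ge2$ & $\gamma D\le\eps$ & $1+\Theta(\min\{K,L,\eps\})$\\
\bottomrule
\end{tabular}
\end{table}

The main technical step is a way of building confounders. We attach an independent noisy signal to each dose and hand out the doses in the order of their signals. For suitable signals, the resulting assignment is a mixture of Rosenbaum distributions, and its expected statistic is at least the value of the program. The lattice comparison that we use along the way is adapted from \citet{ZSH24}, and the first row of Table~\ref{tab} is essentially a consequence of their argument. Proofs are in Appendix~A.

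\section{Review}

\subsection{Sum Statistics and the Rosenbaum Dose Model}

Worst-case expectations add across matched sets, so we work with one set and omit its index. It has $n$ subjects and doses $z_1\le\dots\le z_n$, with gaps $\Delta_k=z_{k+1}-z_k$ and range $D=z_n-z_1$. An assignment is a permutation $\pi\in S_n$ that gives dose $z_{\pi(j)}$ to subject $j$. Tied doses keep separate indices.

Under Fisher's sharp null, the outcomes $R_j$ do not depend on $\pi$. Given score functions $q_1$ and $q_2$, put $a_k=q_1(z_k)$ and $b_j=q_2(R_j)$, and label the subjects so that $b_1\le\dots\le b_n$. The set contributes
\[
t_\pi=\sum_{j=1}^n b_j\,a_{\pi(j)}
\]
to the test statistic. Let $K$ and $L$ be the numbers of distinct values among the $b_j$ and among the $z_k$. We take $K,L\ge2$, since otherwise $t$ is constant.

\begin{condition}\label{cond}
The dose score $q_1$ is nondecreasing.
\end{condition}

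In the model of \citet{R89}, doses are drawn independently with density proportional to $\eta(z,\mathbf{x})\exp(\gamma uz)$, where $\mathbf{x}$ is matched and $u\in[0,1]$ is unmeasured. Writing $v_j=\gamma u_j$ and conditioning on the doses in the set gives
\begin{equation}\label{eq:R}
P_{\bv}(\pi)\propto\exp\Big\{\sum_{j}v_jz_{\pi(j)}\Big\},\qquad \bv\in[0,\gamma]^n .
\end{equation}
The exact worst-case expectation is $\mu_\R(\gamma)=\max_{\bv\in[0,\gamma]^n}E_{\bv}(t)$. It is continuous and nondecreasing in $\gamma$.

\subsection{The Linear Program}

Let
\[
d(\pi,\pi')=\sum_j(z_{\pi(j)}-z_{\pi'(j)})_+=\tfrac12\sum_j|z_{\pi(j)}-z_{\pi'(j)}|.
\]
The feasible set $\mathcal P_\LP(\gamma)$ of \citet[Section 3]{ZH24} consists of the distributions $p$ on $S_n$ with
\begin{equation}\label{eq:LP}
p_\pi\le e^{\gamma d(\pi,\pi')}p_{\pi'}\qquad\text{for all }\pi,\pi'.
\end{equation}
Their bound is $\mu_\LP(\gamma)=\max_{p\in\mathcal P_\LP(\gamma)}E_p(t)$. Every distribution \eqref{eq:R} is feasible, so $\mu_\R(\gamma)\le\mu_\LP(\gamma)$. Their test subtracts $\mu_\LP(\gamma)$ from each set's statistic and studentizes the average of the differences.

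\section{The Loss from the Linear Program in Matched Sets of Any Size}\label{sec:main}

Sensitivity analyses are reported in terms of the sensitivity parameter, so we measure the loss on that scale. For $\gamma>0$, the loss factor is
\[
\kappa(\gamma)=\inf\{c\ge1:\ \mu_\R(c\gamma)\ge\mu_\LP(\gamma)\}.
\]
When it is finite, the linear program at $\Gamma$ returns the exact worst-case expectation at $\Gamma^{\kappa(\gamma)}$.

\begin{theorem}\label{thm:upper}
Under Condition~\ref{cond}, for every matched set and every $\gamma>0$,
\[
\kappa(\gamma)\le\min\{K-1,\ \ 2(L-1),\ \ 3+11\gamma D,\ \ 1+32\gamma D\}.
\]
If $\gamma D\le1/16$, then also $\kappa(\gamma)\le1+6\gamma D$.
\end{theorem}

Two examples, verified in Appendix~\ref{app:lower}, show that losses of this order occur.

\begin{example}[Binary Treatment in a Large Stratum]\label{ex:binary}
Let $n$ be even. Let half of the doses be $0$ and half be $D$, and take $a_k=z_k/D$ and $b=(-1,0,\dots,0,1)$. For fixed $\eps=\gamma D$,
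\[
\liminf_{n\to\infty}\kappa(\gamma)\ge1+\frac2\eps\log\cosh\frac\eps2 .
\]
The right side is $1+\eps/4+O(\eps^3)$ as $\eps\to0$ and tends to $2$ as $\eps\to\infty$.
\end{example}

\begin{example}[Ranks with Equally Spaced Doses]\label{ex:rank}
Let $n\ge3$, $z_k=k\Delta$, and $a_k=b_k=k$. This is the double-rank statistic with ranks taken within the set. If $\gamma\Delta\ge5$, then
\[
\kappa(\gamma)\ge(n-1)\Big(1-\frac4{\gamma\Delta}\Big).
\]
\end{example}

In Example~\ref{ex:rank}, the program applies the full bias $\gamma$ between every two subjects of adjacent rank. An actual confounder must divide its range among these $n-1$ comparisons.

Let $\kappa^*(K,L,\eps)$ be the supremum of $\kappa(\gamma)$ over all matched sets and scores that satisfy Condition~\ref{cond} and have at most $K$ distinct outcome scores, at most $L$ distinct doses, and $\gamma D\le\eps$. By Theorem~\ref{thm:upper}, $\kappa^*(2,L,\eps)=1$.

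\begin{theorem}\label{thm:sharp}
For all $K\ge3$, $L\ge2$, and $\eps>0$,
\[
\tfrac1{240}\min\{K,L,\eps\}\ \le\ \kappa^*(K,L,\eps)-1\ \le\ 32\min\{K,L,\eps\}.
\]
As $\eps\to\infty$, $\kappa^*(K,L,\eps)$ tends to $K-1$ if $L\ge K$, and to $2$ if $L=2$.
\end{theorem}

Now consider a study with $I$ matched sets and observed set statistics $T_1,\dots,T_I$. Define
\[
\gamma_\LP=\inf\Big\{\gamma\ge0:\ \sum_i\mu_{\LP,i}(\gamma)\ge\sum_iT_i\Big\},
\]
and define $\gamma_\R$ in the same way from $\mu_{\R,i}$. Thus $\gamma_\R$ is the smallest bias that can account for the observed statistic in expectation, and $\gamma_\LP$ is the point at which the $p$-value bound of \citet{ZH24} reaches $1/2$. Replacing the sums by expectations under a data-generating process gives the crossing points used to calculate design sensitivity \citep{R04,ZSH24}.

\begin{corollary}\label{cor}
Suppose every set satisfies Condition~\ref{cond} and has at most $K$ outcome scores, at most $L$ doses, and dose range at most $D$. Then, for either the sample or the population crossing points,
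\[
\gamma_\LP\le\gamma_\R\le\min\big\{(K-1)\gamma_\LP,\ \ 2(L-1)\gamma_\LP,\ \ \gamma_\LP+32D\gamma_\LP^2\big\}.
\]
\end{corollary}

\begin{remark}[A Square-Root Law]
When $\gamma_\R D\ge1$, Corollary~\ref{cor} gives $\gamma_\LP D\ge c\sqrt{\gamma_\R D}$ for a universal $c>0$. This order is attained. Let every set be as in Example~\ref{ex:rank}, with $n\ge4$ and $\gamma\Delta=8$, and let the mean of $T_i$ be $\mu_\LP(\gamma)$. Then $\gamma_\LP\le\gamma$, while $\gamma_\R\ge\gamma(n-1)/2=\gamma^2D/16$. Hence $\gamma_\LP D\le4\sqrt{\gamma_\R D}$, and $\gamma_\R D\to\infty$ as $n$ grows.
\end{remark}

\section{The Source of the Loss and a Quadratic-Time Substitute for the Linear Program}\label{sec:source}

The linear program is itself an exact sensitivity analysis under a wider model. The set $\mathcal P_\LP(\gamma)$ consists precisely of the distributions
\begin{equation}\label{eq:dep}
p_\pi\propto\exp\{G(z_{\pi(1)},\dots,z_{\pi(n)})\},
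\end{equation}
where $G$ is nondecreasing and $\gamma$-Lipschitz in each coordinate. Any such $p$ satisfies \eqref{eq:LP}. Conversely, a feasible $p$ is represented by the usual Lipschitz extension $G(\mathbf y)=\min_\pi\{\log p_\pi+\gamma\sum_j(y_j-z_{\pi(j)})_+\}$.

Model \eqref{eq:dep} lets the doses of different subjects be dependent, and it lets the bias be nonlinear in the dose. To separate these two features, consider independent doses with densities proportional to $\eta(z,\mathbf x)\exp\{g_j(z)\}$. After conditioning,
\begin{equation}\label{eq:NL}
p_\pi\propto\exp\Big\{\sum_jg_j(z_{\pi(j)})\Big\},\qquad\text{each $g_j$ nondecreasing and $\gamma$-Lipschitz}.
\end{equation}
Let $\mu_\NL(\gamma)$ be the largest expectation of $t$ under \eqref{eq:NL}. Models \eqref{eq:R}, \eqref{eq:dep}, and \eqref{eq:NL} coincide for pairs, so the distinction arises only in larger sets.

We compare the models through an intermediate bound. For $1\le m<n$, let $A_m=\{\pi(j):j>m\}$ be the set of dose indices given to the $n-m$ subjects with the largest scores. With $a(A)=\sum_{k\in A}a_k$, summation by parts gives
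\begin{equation}\label{eq:abel}
t_\pi=b_1\sum_ka_k+\sum_{m=1}^{n-1}(b_{m+1}-b_m)\,a(A_m).
\end{equation}
Let $Q_m(A)\propto\exp(\gamma\sum_{k\in A}z_k)$ on subsets of size $n-m$. This is conditional Poisson sampling \citep{H64}, and it is the worst-case distribution found by \citet{ZSH24} for a binary outcome. Applying it to each term of \eqref{eq:abel} gives
\[
B(\gamma)=b_1\sum_ka_k+\sum_{m=1}^{n-1}(b_{m+1}-b_m)\,E_{Q_m}\{a(A)\}.
\]
Each term uses a different confounder. The next theorem bounds the strength of bias needed to match all of them at once.

\begin{theorem}\label{thm:two}
Under Condition~\ref{cond}, for every matched set and every $\gamma>0$,
\begin{equation}\label{eq:chain}
\mu_\R(\gamma)\le\mu_\NL(\gamma)\le\mu_\LP(\gamma)\le B(\gamma)\le\mu_\NL(2\gamma)\le\mu_\LP(2\gamma).
\end{equation}
Moreover, $B(\gamma)\le\mu_\R(\kappa_0\gamma)$ for $\kappa_0=\min\{K-1,\,2(L-1),\,3+11\gamma D\}$. In the inequality $\mu_\LP(\gamma)\le\mu_\NL(2\gamma)$, the factor $2$ cannot be replaced by a smaller universal constant.
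\end{theorem}

An investigator who accepts independence but not log-linearity therefore loses at most a squaring of $\Gamma$ by using the program. The unbounded part of the loss in Theorem~\ref{thm:sharp} comes from log-linearity.

\begin{remark}[Large Strata]
Put $x_k=e^{\gamma z_k}$. Let $e_r$ and $e_r'$ be the coefficients of $s^r$ and $s^rw$ in $\prod_k\{1+x_k(1+a_kw)s\}$. Then $E_{Q_m}\{a(A)\}=e'_{n-m}/e_{n-m}$. Multiplying in one factor at a time and dropping powers $w^2$ and higher gives $B(\gamma)$ in $O(n^2)$ arithmetic operations. Such recursions are standard \citep{CDL94}. What Theorem~\ref{thm:two} adds is the guarantee that $B$ lies between the values of the program at $\Gamma$ and at $\Gamma^2$, however large the stratum.
\end{remark}

\section{Small and Large Biases in a Fixed Matched Set}\label{sec:fixed}

Theorem~\ref{thm:sharp} concerns the worst matched set. We now describe the two ends of the curve $\kappa(\gamma)$ for a given set. Let $\bar b$ be the mean of the $b_j$, and let $J=\{j:b_j>\bar b\}$ and $C=\{m:b_m<b_{m+1}\}$.

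\begin{theorem}\label{thm:fixed}
Fix a matched set and suppose that $q_1$ is strictly increasing.
\begin{enumerate}
\item[(a)] If no $b_j$ equals $\bar b$, there is a $\gamma_0>0$, depending on the doses and scores, such that $\mu_\LP(\gamma)=\mu_\R(\gamma)$ for all $\gamma\le\gamma_0$. For these $\gamma$, the confounder $u_j=\mathbf 1\{b_j>\bar b\}$ attains both maxima.
\item[(b)] If the doses are distinct, then
\[
\lim_{\gamma\to\infty}\kappa(\gamma)=\Big(\min_{m\in C}\Delta_m\Big)\sum_{m\in C}\frac1{\Delta_m}.
\]
In particular, if $K\ge3$, the program is strictly conservative for all large $\gamma$.
\end{enumerate}
\end{theorem}

Part (a) is consistent with the near-nominal rejection rates reported by \citet{ZH24}. Its proof gives finitely many inequalities that certify exactness at a particular $\gamma$.

\section{Discussion}

For nondecreasing dose scores, the worst-case loss of the linear program is governed by the smallest of three quantities: the number of outcome scores, the number of doses, and $\gamma D$. When the loss is large, an exact analysis gains mainly by relying on the log-linear form of the model.

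Our results concern worst-case expectations under the sharp null. They do not compare finite-sample tail probabilities or cover weak nulls, and we have not optimized the constants $1/240$ and $32$. Condition~\ref{cond} cannot simply be removed. For doses $(-1,0,1)$ and $q_1(z)=z^2$, symmetry makes $t$ uncorrelated with every $z_{\pi(j)}$ under uniform assignment, so $\mu_\R(\gamma)-\mu_\R(0)=O(\gamma^2)$. However, $p_\pi\propto e^{c\gamma t_\pi}$ is feasible for a small fixed $c>0$ and raises the mean by order $\gamma$. Hence $\kappa(\gamma)\to\infty$ as $\gamma\to0$.

\appendix
\section{Appendix: Technical Proofs}

Condition~\ref{cond} is assumed throughout, and $\expit(x)=e^x/(1+e^x)$.

\subsection{Three Lemmas}

A \emph{step at $k$} takes a set $A$ with $k\in A$ and $k+1\notin A$ to $A'=(A\setminus\{k\})\cup\{k+1\}$. The first lemma is a form of the lattice argument of \citet{ZSH24}.

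\begin{lemma}\label{lem:fkg}
Let $w$ be a distribution on subsets of size $n-m$. If $w(A')\le e^{\gamma\Delta_k}w(A)$ for every $k$ and every step at $k$, then $E_w\{a(A)\}\le E_{Q_m}\{a(A)\}$. The statement also holds with both inequalities reversed.
\end{lemma}

\begin{proof}
We use the FKG inequality \citep{FKG71}: if a positive distribution $Q$ on a finite distributive lattice satisfies $Q(x\vee y)Q(x\wedge y)\ge Q(x)Q(y)$, then any two nondecreasing functions have nonnegative covariance under $Q$.

Write subsets as increasing vectors and order them coordinatewise. This is a distributive lattice whose order is generated by steps, and $Q_m$ satisfies the lattice condition with equality. The function $a(A)$ is nondecreasing. The hypothesis says that $w/Q_m$ is nonincreasing, or nondecreasing in the reversed case. Finally, $E_w\{a(A)\}-E_{Q_m}\{a(A)\}=\mathrm{Cov}_{Q_m}\{a(A),w(A)/Q_m(A)\}$.
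\end{proof}

The second lemma is the main tool. Selecting subsets by ranking independent variables is known as order sampling \citep{Ros97}. We give a condition under which one ranking dominates all of the $Q_m$. Put $\rho_k=\expit(\gamma\Delta_k)$.

\begin{lemma}\label{lem:rank}
Let $Y_1,\dots,Y_n$ be independent, with positive densities $f_1,\dots,f_n$ on a common interval. Suppose that, for each $k<n$,
\begin{enumerate}
\item[(i)] $f_{k+1}/f_k$ is nondecreasing, and
\item[(ii)] some test $\phi$ with values in $[0,1]$ has $\int\phi f_k\le1-\rho_k$ and $\int\phi f_{k+1}\ge\rho_k$.
\end{enumerate}
Define $\pi$ by $Y_{\pi(1)}<\dots<Y_{\pi(n)}$. Then $E(t_\pi)\ge B(\gamma)$.
\end{lemma}

\begin{proof}
By \eqref{eq:abel} and Lemma~\ref{lem:fkg}, it suffices to show that $P(A_m=A')\ge\Lambda P(A_m=A)$ for every $m$ and every step at $k$, where $\rho=\rho_k$ and $\Lambda=e^{\gamma\Delta_k}=\rho/(1-\rho)$. Write $f,F$ for the density and distribution function of $Y_k$, and $g,G$ for those of $Y_{k+1}$. Let $\bar F=1-F$ and $\bar G=1-G$.

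Condition on the signals other than $Y_k$ and $Y_{k+1}$. Among them, let $x$ be the largest with index outside $A$, and let $y$ be the smallest with index in $A$. If there is none, use the lower or upper endpoint of the interval, respectively. If $x\ge y$, both events have conditional probability zero. Suppose $x<y$. Then $A_m=A'$ exactly when $Y_{k+1}>x$, $Y_k<y$, and $Y_k<Y_{k+1}$. Integrating over either signal shows that this event has conditional probability
\[
P_1=F(y)\bar G(y)+\int_x^yFg=F(x)\bar G(x)+\int_x^y\bar Gf .
\]
The conditional probability $P_0$ of $A_m=A$ is obtained by exchanging the two distributions. Averaging the two expressions in each case gives
\begin{align*}
2P_1&=(F\bar G)(x)+(F\bar G)(y)+\int_x^y(Fg+\bar Gf),\\
2P_0&=(G\bar F)(x)+(G\bar F)(y)+\int_x^y(Gf+\bar Fg).
\end{align*}
We compare these term by term. Choose $c$ with $F(c)=\rho$. By (i), (ii), and the Neyman--Pearson lemma, $\bar G(c)\ge\rho$.

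By (i), $G\le F$, and both $G/F$ and $\bar G/\bar F$ are nondecreasing. Hence $F\ge\Lambda G$ to the left of $c$ and $\bar G\ge\Lambda\bar F$ to the right of $c$. In both regions, $F\bar G\ge\Lambda G\bar F$. This handles the boundary terms.

Again by (i), $\int_c^s\{f(r)g(s)-g(r)f(s)\}\,dr\ge0$ for $s$ on either side of $c$. Rearranging gives
\[
F(s)g(s)+\bar G(s)f(s)\ \ge\ F(c)g(s)+\bar G(c)f(s)\ \ge\ \rho\{f(s)+g(s)\}.
\]
The integrands in $2P_1$ and $2P_0$ sum to $f+g$, so the first is at least $\Lambda$ times the second. Thus $P_1\ge\Lambda P_0$, and we average over the other signals.
\end{proof}

Given the order statistics $y_1<\dots<y_n$ of the signals, the permutation in Lemma~\ref{lem:rank} has distribution
\begin{equation}\label{eq:cond}
P(\pi\mid y_1,\dots,y_n)\propto\prod_jf_{\pi(j)}(y_j).
\end{equation}
If all of these distributions belong to a model, the worst-case expectation in that model is therefore at least $B(\gamma)$.

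The third lemma is a standard rearrangement argument.

\begin{lemma}\label{lem:sort}
The maximum $\mu_\R(\gamma)$ is attained at some $\bv$ with $v_1\le\dots\le v_n$.
\end{lemma}

\begin{proof}
Suppose $j<j'$ and $v_j>v_{j'}$. Exchanging these two values changes $E_\bv(t)$ by $(b_{j'}-b_j)E_\bv(a_{\pi(j)}-a_{\pi(j')})$. Given the two doses that these subjects hold, subject $j$ is at least as likely to hold the larger one. The change is therefore nonnegative, and finitely many exchanges sort $\bv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

The first two inequalities and the last inequality in \eqref{eq:chain} hold because the models are nested.

\medskip\noindent\emph{Step 1: $\mu_\LP(\gamma)\le B(\gamma)\le\mu_\R\{(K-1)\gamma\}$.}
For a step at $k$, exchanging the dose indices $k$ and $k+1$ is a bijection from $\{\pi:A_m=A\}$ to $\{\pi:A_m=A'\}$. It moves each permutation a distance $\Delta_k$. Under a feasible $p$, it multiplies probabilities by at most $e^{\gamma\Delta_k}$. Lemma~\ref{lem:fkg} and \eqref{eq:abel} give the first inequality.

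Next let $v_j$ be $\gamma$ times the number of distinct scores smaller than $b_j$. If $b_m<b_{m+1}$, then $v_j-v_{j'}\ge\gamma$ whenever $j'\le m<j$. Under $P_\bv$, the same bijection then multiplies probabilities by at least $e^{\gamma\Delta_k}$. The reversed form of Lemma~\ref{lem:fkg} gives $E_\bv(t)\ge B(\gamma)$.

\medskip\noindent\emph{Step 2: $B(\gamma)\le\mu_\NL(2\gamma)$.}
We make each adjacent pair of signal distributions equivalent to randomized response \citep{W65}. This choice is suggested by the extremal role of randomized response under likelihood ratio bounds \citep{KOV15}. Let $f_1$ be uniform on $(0,1)$. Given $f_k$, let $c_k$ be its $\rho_k$-quantile and set
\[
f_{k+1}(y)=\begin{cases}e^{-\gamma\Delta_k}f_k(y),&y\le c_k,\\ e^{\gamma\Delta_k}f_k(y),&y>c_k.\end{cases}
\]
The two pieces have masses $1-\rho_k$ and $\rho_k$. So $f_{k+1}$ is a density, and Lemma~\ref{lem:rank} applies with $\phi=\mathbf 1\{y>c_k\}$. Put $g_j(z_k)=\log f_k(y_j)+\gamma z_k$. Each increment $g_j(z_{k+1})-g_j(z_k)$ is $0$ or $2\gamma\Delta_k$, so $g_j$ extends to a nondecreasing $2\gamma$-Lipschitz function. Since $\sum_jz_{\pi(j)}$ does not depend on $\pi$, distribution \eqref{eq:cond} has the form \eqref{eq:NL} with parameter $2\gamma$.

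\medskip\noindent\emph{Step 3: signals that produce Rosenbaum distributions.}
Take finitely many \emph{components} $(\delta_r,c_r)$ with $\delta_r>0$. At dose $z$, draw independent Bernoulli variables $X_r$ with means $s_r(z)=\expit\{\delta_r(z-c_r)\}$, and let $W=\sum_r\delta_rX_r$. Then $W$ is sufficient for $z$, and $P_z(W=w)\propto\nu(w)e^{zw}$, where $\nu$ does not depend on $z$. List the possible values as $w_0<w_1<\cdots$. When $W=w_h$, set $Y=h+U$, with $U$ an independent uniform variable on $(0,1)$.

Generate $Y_k$ in this way at dose $z_k$, independently over $k$. Its density is $f_k(y)\propto\nu(w_{\lfloor y\rfloor})\exp(z_kw_{\lfloor y\rfloor})$. Condition (i) of Lemma~\ref{lem:rank} holds, and \eqref{eq:cond} is $P_\bv$ with $v_j=w_{\lfloor y_j\rfloor}\in[0,\sum_r\delta_r]$.

Say that component $r$ \emph{covers} gap $k$ if, with $s=s_r(z_k)$ and $s'=s_r(z_{k+1})$,
\[
s'\ge e^{\gamma\Delta_k}s\qquad\text{and}\qquad 1-s'\le e^{-\gamma\Delta_k}(1-s).
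\]
In that case take $\phi=X_r(1-\rho_k)/s$ if $s\ge1-\rho_k$, and $\phi=1-(1-X_r)\rho_k/(1-s)$ otherwise. This test has mean $1-\rho_k$ at $z_k$ and mean at least $\rho_k$ at $z_{k+1}$. By sufficiency, $E(\phi\mid W)$ is a test based on $Y$ with the same two means, so (ii) holds. If $\Delta_k=0$, then (ii) holds with $\phi=1/2$. We conclude that
\begin{equation}\label{eq:cover}
B(\gamma)\le\mu_\R\Big(\sum_r\delta_r\Big)\quad\text{whenever every positive gap is covered.}
\end{equation}

\medskip\noindent\emph{Step 4: choosing the components.}
The component $(2\gamma,(z_k+z_{k+1})/2)$ covers gap $k$, since it has $s=1-\rho_k$ and $s'=\rho_k$. Using one for each positive gap gives $B(\gamma)\le\mu_\R\{2(L-1)\gamma\}$.

Let $\ell=2\log2/(3\gamma)$. On the interval of length $\ell$ centered at $c$, the component $(3\gamma,c)$ has mean $s(z)\in[1/3,2/3]$. There,
\[
\frac{d}{dz}\log s=3\gamma(1-s)\ge\gamma,\qquad \frac{d}{dz}\log(1-s)=-3\gamma s\le-\gamma,
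\]
so this component covers every gap contained in the interval. Divide $[z_1,z_n]$ into $N=\lceil D/\ell\rceil$ intervals of length at most $\ell$, and use one such component for each. At most $N-1$ gaps contain a division point in their interior. Cover each of them with its midpoint component. By \eqref{eq:cover},
\begin{equation}\label{eq:N}
B(\gamma)\le\mu_\R\{(5N-2)\gamma\},\qquad 5N-2\le3+5D/\ell\le3+11\gamma D .
\end{equation}

\medskip\noindent\emph{Step 5: sharpness.}
With two distinct doses, models \eqref{eq:R} and \eqref{eq:NL} coincide. Example~\ref{ex:binary} with $\eps\to\infty$ then shows that the factor $2$ cannot be lowered. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

The first three bounds in Theorem~\ref{thm:upper} follow from Theorem~\ref{thm:two}. Put $\eps=\gamma D$, $\mu_0=\bar b\sum_ka_k$, and $\beta=\sum_{j\in J}(b_j-\bar b)>0$. For $j\in J$ and $j'\notin J$, let $\omega_{jj'}=(b_j-\bar b)(\bar b-b_{j'})/\beta\ge0$. These weights sum to $\beta$, and
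\begin{equation}\label{eq:pairs}
t_\pi-\mu_0=\sum_{j\in J,\,j'\notin J}\omega_{jj'}\,(a_{\pi(j)}-a_{\pi(j')}).
\end{equation}

Let $p\in\mathcal P_\LP(\gamma)$ and fix $j\in J$ and $j'\notin J$. Any pair of dose indices can be carried to any other by at most two transpositions, each of which moves a permutation a distance at most $D$. The probabilities $P_{kl}=p(\{\pi(j),\pi(j')\}=\{k,l\})$, $k<l$, are therefore within a factor $e^{2\eps}$ of one another, and hence of their average $2/\{n(n-1)\}$. Given the pair $\{k,l\}$, the odds of either order are at most $e^{\gamma(z_l-z_k)}$. Consequently,
\begin{equation}\label{eq:tanh}
E_p(a_{\pi(j)}-a_{\pi(j')})\le\sum_{k<l}P_{kl}\,(a_l-a_k)\tanh\frac{\gamma(z_l-z_k)}2 .
\end{equation}
Equality holds for $P_\bv$ with $\bv=\gamma\mathbf 1_J$. Let $\sigma=\sum_{k<l}(a_l-a_k)(z_l-z_k)/\{n(n-1)\}$, and recall that $x(1-x^2/3)\le\tanh x\le x$ for $x\ge0$.

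Suppose $\eps\le1/16$ and put $c=1+6\eps$. Using \eqref{eq:tanh} at $\gamma$, and its equality case at $c\gamma$, in \eqref{eq:pairs} gives
\[
\mu_\LP(\gamma)-\mu_0\le e^{2\eps}\gamma\beta\sigma,\qquad
\mu_\R(c\gamma)-\mu_0\ge c\,e^{-2c\eps}\Big(1-\frac{c^2\eps^2}{12}\Big)\gamma\beta\sigma .
\]
The second right side is at least the first, because
\[
\log c-2(1+c)\eps+\log\Big(1-\frac{c^2\eps^2}{12}\Big)\ge(6\eps-18\eps^2)-(4\eps+12\eps^2)-\eps^2=\eps(2-31\eps)\ge0 .
\]
Thus $\kappa\le1+6\eps$. If $1/16<\eps\le0.46$, then $N=1$ in \eqref{eq:N}, so $\kappa\le3\le1+32\eps$. If $\eps>0.46$, then $\kappa\le3+11\eps\le1+32\eps$. This proves Theorem~\ref{thm:upper}.

For Corollary~\ref{cor}, $\mu_\R\le\mu_\LP$ gives $\gamma_\LP\le\gamma_\R$. For $\gamma>\gamma_\LP$, put $c=\min\{K-1,2(L-1),1+32\gamma D\}$. Theorem~\ref{thm:upper} gives $\sum_i\mu_{\R,i}(c\gamma)\ge\sum_i\mu_{\LP,i}(\gamma)\ge\sum_iT_i$, so $\gamma_\R\le c\gamma$. Let $\gamma$ decrease to $\gamma_\LP$. The argument is the same for expectations. \qed

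\subsection{Verification of the Examples and Proof of Theorem~\ref{thm:sharp}}\label{app:lower}

\emph{Example~\ref{ex:binary}.}
Here $t=a_{\pi(n)}-a_{\pi(1)}$. Give weight $e^\eps$ to each permutation with $t=1$ and weight $1$ to the others. After normalization this distribution is feasible, because permutations with different dose vectors are at distance at least $D$. Under uniform assignment, $t=1$ and $t=-1$ have the same probability $\alpha>1/4$. Hence
\begin{equation}\label{eq:ex1}
\mu_\LP(\gamma)\ge\frac{\alpha(e^\eps-1)}{1+\alpha(e^\eps-1)}\ge\frac{e^\eps-1}{e^\eps+3}=\tanh\frac{c_0\eps}4,\qquad c_0=1+\frac2\eps\log\cosh\frac\eps2 .
\end{equation}

Now fix $c<c_0$ and let $\bv\in[0,c\gamma]^n$. Write $n=2h+2$ and $x_j=e^{v_jD}\in[1,e^{c\eps}]$. Let $e_r$ be the $r$th elementary symmetric polynomial in the $2h$ variables $x_2,\dots,x_{n-1}$, and let $\lambda=e_{h-1}e_{h+1}/e_h^2$. Then
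\begin{equation}\label{eq:ex1b}
E_\bv(t)=\frac{(x_n-x_1)e_h}{(x_n+x_1)e_h+x_1x_ne_{h-1}+e_{h+1}}\le\frac{\sinh(c\eps/2)}{\cosh(c\eps/2)+\sqrt\lambda}.
\end{equation}
The inequality is trivial if $x_n\le x_1$. Otherwise, apply the arithmetic--geometric mean inequality to the last two terms of the denominator, and use that $\sinh\theta/(\cosh\theta+\sqrt\lambda)$ increases in $\theta=\frac12\log(x_n/x_1)$.

To bound $\lambda$, let $e_r^{(j)}$ be the same polynomial with $x_j$ omitted, and set
\[
\xi_{jr}=\frac{e_r^{(j)}}{e_r}=\frac1{1+x_je_{r-1}^{(j)}/e_r^{(j)}},\qquad
M_r=\sum_{j=2}^{n-1}x_j\xi_{jr}=\frac{(r+1)e_{r+1}}{e_r}.
\]
We have $\sum_j\xi_{jr}=2h-r$. Elementary symmetric polynomials of positive numbers are log-concave in $r$ by Newton's inequalities, so $\xi_{jr}$ is nonincreasing in $r$. Therefore $M_{h-1}-M_h\le e^{c\eps}$ and $M_{h-1}\ge h+1$. It follows that
\[
\lambda=\frac h{h+1}\,\frac{M_h}{M_{h-1}}\ge\frac h{h+1}\Big(1-\frac{e^{c\eps}}{h+1}\Big).
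\]
This lower bound does not depend on $\bv$ and tends to $1$. By \eqref{eq:ex1b}, $\limsup_n\mu_\R(c\gamma)\le\tanh(c\eps/4)$. Comparison with \eqref{eq:ex1} gives $\kappa(\gamma)\ge c$ for large $n$.

\medskip\noindent\emph{Example~\ref{ex:rank}.}
Put $\theta=\gamma\Delta$ and $H=\sum_j\{\pi(j)-j\}^2$, so that $t=\sum_jj^2-H/2$. Consider the distance-based distribution, in the style of \citet{M57},
\[
p_\pi\propto e^{-\gamma d(\pi,\mathrm{id})}=\prod_jr^{|\pi(j)-j|},\qquad r=e^{-\theta/2}<1/10 .
\]
It is feasible by the triangle inequality. Replacing a given cycle by fixed points is injective, so the probability that $\pi$ contains that cycle is at most the product of the factors along it. A cycle that jumps from $j$ to $j+s$, with $s\ne0$, returns through one or more nonzero jumps. The factors for one nonzero jump sum to at most $2r/(1-r)$. Hence
\[
p\{\pi(j)=j+s\}\le r^{|s|}\sum_{i\ge1}\Big(\frac{2r}{1-r}\Big)^i=r^{|s|}\frac{2r}{1-3r}.
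\]
Multiplying by $s^2$ and summing over $s$ and $j$ gives
\[
E_p(H)\le n\,\frac{2r(1+r)}{(1-r)^3}\cdot\frac{2r}{1-3r}\le9ne^{-\theta}.
\]

Let $\bv$ attain $\mu_\R(\kappa\gamma)$, sorted as in Lemma~\ref{lem:sort}. Let $\mathcal E_j$ be the event that $\pi$ fixes both $j$ and $j+1$. Exchanging the doses of these two subjects maps $\mathcal E_j$ injectively into its complement and multiplies probabilities by $e^{-(v_{j+1}-v_j)\Delta}$. So $P_\bv(\mathcal E_j^c)\ge1/\{1+e^{(v_{j+1}-v_j)\Delta}\}$. Also, $H\ge\frac12\sum_{j<n}\mathbf 1(\mathcal E_j^c)$. The function $1/(1+e^x)$ is convex and decreasing on $[0,\infty)$, so
\[
E_\bv(H)\ge\frac{n-1}{2\{1+e^{\kappa\theta/(n-1)}\}} .
\]
By the definition of $\kappa$, $E_\bv(H)\le E_p(H)$. For $n\ge3$ and $\theta\ge5$, this forces $e^{\kappa\theta/(n-1)}\ge e^\theta/27-1\ge e^{\theta-4}$, as claimed.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
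Let $M=\min\{K,L,\eps\}$. The upper bound follows from Theorem~\ref{thm:upper}.

We have $\log\cosh x\ge x^2/2-x^4/12$, and $x^{-1}\log\cosh x$ is increasing for $x>0$. Example~\ref{ex:binary} therefore gives $\kappa^*-1\ge\min\{1,\eps\}/5$, which is at least $M/240$ if $M\le48$. If $M>48$, use Example~\ref{ex:rank} with $n-1=\lfloor M/8\rfloor$ and $\gamma D=\eps$. Then $n\le\min\{K,L\}$ and $\gamma\Delta\ge8$, so
\[
\kappa^*-1\ge(n-1)/2-1\ge M/16-3/2\ge M/32 .
\]
The two limits follow by combining Theorem~\ref{thm:upper} with Example~\ref{ex:rank} for $n=K$ and with Example~\ref{ex:binary}, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\emph{Part (a).}
Let $P^*=P_{\gamma\mathbf 1_J}$, with expectation $E^*$, and let $\mu^*=E^*(t)$. Write $\pi^{jj'}$ for $\pi$ with the doses of subjects $j$ and $j'$ exchanged. Call $U\subseteq S_n$ \emph{closed} if $\pi^{jj'}\in U$ whenever $\pi\in U$, $j\in J$, $j'\notin J$, and $z_{\pi(j)}\le z_{\pi(j')}$. This notion does not depend on $\gamma$. Put $\Psi_U(\gamma)=E^*\{(t-\mu^*)\mathbf 1_U\}$.

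Such an exchange multiplies $P^*$ by the largest factor that \eqref{eq:LP} allows. For a feasible $p$, it therefore cannot increase $p/P^*$, and each set $U_s=\{\pi:p_\pi/P^*(\pi)<s\}$ is closed. Moreover,
\[
E_p(t)-\mu^*=E^*\Big\{(t-\mu^*)\frac p{P^*}\Big\}=-\int_0^\infty\Psi_{U_s}(\gamma)\,ds .
\]
Hence $P^*$ solves the program whenever $\Psi_U(\gamma)\ge0$ for all closed $U$.

If $U$ is empty or all of $S_n$, then $\Psi_U=0$. For any other closed $U$, use \eqref{eq:pairs} and cancel the terms for which both $\pi$ and $\pi^{jj'}$ lie in $U$. This gives
\[
n!\,\Psi_U(0)=\sum_{j\in J,\,j'\notin J}\omega_{jj'}\sum_{\pi\in U,\ \pi^{jj'}\notin U}(a_{\pi(j)}-a_{\pi(j')}).
\]
Every $\omega_{jj'}$ is positive because no score equals $\bar b$. Every remaining difference is positive because $U$ is closed and $q_1$ is strictly increasing. At least one term remains, because the transpositions between $J$ and its complement generate $S_n$. So $\Psi_U(0)>0$. There are finitely many closed sets and each $\Psi_U$ is continuous. Therefore $P^*$ solves the program for all small $\gamma$, and it belongs to model \eqref{eq:R}.

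\medskip\noindent\emph{Part (b).}
Let $\Delta_*=\min_{m\in C}\Delta_m$ and $\tau=\sum_{m\in C}1/\Delta_m$. By \eqref{eq:abel}, $t$ attains its maximum $t_{\max}$ exactly on
\[
\mathcal O=\{\pi:\ A_m=\{m+1,\dots,n\}\text{ for all }m\in C\}.
\]
Thus $t_{\max}-E_p(t)\asymp p(\mathcal O^c)$ for every distribution $p$, where $\asymp$ denotes equality up to positive factors that depend only on the doses and scores. If $\pi\notin\mathcal O$, then
\begin{equation}\label{eq:short}
\sum_{j>m}z_{\pi(j)}\le\sum_{j>m}z_j-\Delta_m\qquad\text{for some }m\in C .
\end{equation}

By \eqref{eq:short}, $\mathcal O$ is at distance at least $\Delta_*$ from its complement. Weights $1$ on $\mathcal O$ and $e^{-\gamma\Delta_*}$ elsewhere therefore give a feasible distribution. Conversely, choose $m\in C$ with $\Delta_m=\Delta_*$. Exchanging the dose indices $m$ and $m+1$ shows that every feasible $p$ has $p(\mathcal O^c)\ge e^{-\gamma\Delta_*}p(\mathcal O)$. Hence
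\[
t_{\max}-\mu_\LP(\gamma)\asymp e^{-\gamma\Delta_*}.
\]

In model \eqref{eq:R}, take $v_1=0$, with $v_{m+1}-v_m=\gamma/(\tau\Delta_m)$ for $m\in C$ and $v_{m+1}=v_m$ otherwise. Summation by parts and \eqref{eq:short} give $P_\bv(\pi)\le e^{-\gamma/\tau}$ for all $\pi\notin\mathcal O$. Conversely, any sorted $\bv\in[0,\gamma]^n$ has $(v_{m+1}-v_m)\Delta_m\le\gamma/\tau$ for some $m\in C$. The identity is a mode of $P_\bv$, so the transposition of $m$ and $m+1$, which lies outside $\mathcal O$, has probability at least $e^{-\gamma/\tau}/n!$. By Lemma~\ref{lem:sort},
\[
t_{\max}-\mu_\R(\gamma)\asymp e^{-\gamma/\tau}.
\]
Since $\mu_\R\{\kappa(\gamma)\gamma\}=\mu_\LP(\gamma)$, we obtain $\kappa(\gamma)=\Delta_*\tau+O(1/\gamma)$. The limit exceeds $1$ when $|C|=K-1\ge2$. \qed

\end{document}
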